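\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dg}{\dagger}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Eigenvector non-orthogonality and commutants of Gaussian non-Hermitian matrices:
a transition at the Ginibre density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the two-point eigenvector correlation function governs which operators commute with a
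large Gaussian non-Hermitian matrix. We treat matrices whose Schur form has independent complex
Gaussian entries of variance $c^2/N$ above the diagonal, and whose eigenvalues are bounded and have a
limit law without atoms. The complex Ginibre, elliptic and induced Ginibre ensembles are examples.
Almost surely, every norm-bounded sequence of matrices that asymptotically commutes with such a
matrix converges, along subsequences, to a function of the limit operator $Z$. The admissible functions
change abruptly at the Ginibre density $1/(\pi c^2)$. If the maximal spectral density is $\theta<1$ in
these units, then $Z$ has a bounded functional calculus, in the factor it generates, for H\"older
functions of every exponent above $\theta$ and of no exponent below $\theta$. On an open set where the
density is at least the Ginibre density, only holomorphic functions survive. The threshold corresponds
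to the $|z-w|^{-4}$ singularity of the two-point function. In particular, we determine the commutant
of Voiculescu's circular operator in its factor. We also show that, with high probability, every
contraction that almost commutes with a large complex Ginibre matrix lies within $(d+2)^{-1/2}+o(1)$ of
a polynomial of degree at most $d$ in that matrix, in the normalized Hilbert--Schmidt norm.
\end{abstract}

\section{Introduction}

The spectrum of a non-normal matrix gives only a partial account of its behavior. Transient
amplification and the sensitivity of eigenvalues depend on the angles between
eigenvectors~\cite{TE}. For random matrices the study of these angles was started by Chalker and
Mehlig~\cite{CM}, and for the Ginibre ensemble it has since been carried far~\cite{BD,Fy,CR}.

Let $X=\sum_i\la_i|R_i\rangle\langle L_i|$ be an $N\times N$ matrix with simple spectrum. For any
function $f$, holomorphic or not, put $f(X)=\sum_i f(\la_i)|R_i\rangle\langle L_i|$. We write
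$\tr=\frac1N\Tr$ and $\|A\|_2^2=\tr A^\dg A$, while $\|A\|$ is the operator norm. The overlaps
$O_{ij}=\langle L_i|L_j\rangle\langle R_j|R_i\rangle$ define the quadratic form
\begin{equation}\label{eq:form}
\E\|f(X)\|_2^2=\E\,\frac1N\sum_{i,j}O_{ij}f(\la_i)\overline{f(\la_j)} .
\end{equation}
Its kernel away from the diagonal is the two-point eigenvector correlation function $O_2(z,w)$.

Nowak and Tarnowski~\cite{NT} computed $O_2$ at large $N$ by summing planar diagrams; see
\cite{Bou,CXR} for recent replica calculations. In all their examples with a two-dimensional spectrum
$O_2$ diverges as $|z-w|^{-4}$ in the bulk, and they proposed that this behavior is universal. For
biunitarily invariant ensembles they found that \eqref{eq:form} is a Hardy space norm on polynomials.
They also suggested that non-orthogonality of eigenvectors should make sense for operators in von
Neumann algebras.

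The obstacle to this last suggestion is that the limit operators have no eigenvectors. However, the
matrices $f(X)$ are exactly those that commute with $X$, and the commutant does make sense in the limit.
In this paper we compute it for the matrices that are unitarily equivalent to
\begin{equation}\label{eq:model}
X_N=D_N+T_N .
\end{equation}
Here $T_N$ is strictly upper triangular, with independent complex Gaussian entries of variance
$c^2/N$, $c>0$. The matrices $D_N$ are diagonal and uniformly bounded, and their spectral measures
converge to a probability measure $\mu$. \emph{Throughout the paper $\mu$ has no atoms}, and $S$ denotes
its support. We take $D_N$ deterministic. A random sequence $(D_N)$ that is independent of $(T_N)$ and
almost surely has these properties is covered by conditioning.

The limit of $X_N$ is the operator $Z$ of type $\mathrm{DT}(\mu,c)$ of Dykema and Haagerup~\cite{DH}.
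It generates a II$_1$ factor $M$ with trace $\tau$. Let
\begin{equation}
f[\la_0,\dots,\la_k]=\sum_{i=0}^k \omega_if(\la_i),\qquad \omega_i=\prod_{j\ne i}\frac1{\la_i-\la_j},
\end{equation}
be the divided differences of $f$. Let $\cH$ be the space of $f\in L^2(\mu)$ for which
\begin{equation}\label{eq:H}
\|f\|_\cH^2=\sum_{k\ge0}\frac{c^{2k}}{(k+1)!}\int\big|f[\la_0,\dots,\la_k]\big|^2\,d\mu^{k+1}
\end{equation}
is finite. For independent eigenvalues, \eqref{eq:H} is the large $N$ limit of the form
\eqref{eq:form}; see Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:comm}
\begin{enumerate}
\item[(a)] There is an isometry $f\mapsto f(Z)$ of $\cH$ onto $\{\eta\in L^2(M):Z\eta=\eta Z\}$,
which sends $1$ to $1$ and $\la$ to $Z$. If $f(Z)$ and $g(Z)$ are bounded, then $f,g\in L^\infty(\mu)$
and $f(Z)g(Z)=(fg)(Z)$.
\item[(b)] The following holds almost surely. Let $Y_N$ be any matrices, possibly depending on $X_N$,
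with $\sup_N\|Y_N\|<\infty$ and $\|X_NY_N-Y_NX_N\|_2\to0$. Then every subsequence has a further
subsequence along which $(X_N,Y_N)$ converges in joint $*$-moments to $(Z,f(Z))$, for some
$f\in\cH$ with $\|f(Z)\|\le\sup_N\|Y_N\|$.
\end{enumerate}
\end{theorem}

Nothing is assumed about the commutator of $Y_N$ with $X_N^\dg$. Part (b) fails for normal matrices,
as diagonal matrices of random signs show. It is an effect of non-orthogonality.

The next theorem says which functions occur. Put $\theta=\pi c^2\|\rho\|_\infty$ if $\mu$ has a density
$\rho$ with respect to area, and $\theta=\infty$ otherwise. The Ginibre ensemble has $\theta=1$. For
$0<s\le1$, let $C^s$ be the algebra of functions on $S$ that are H\"older continuous with exponent $s$;
for $s=1$ this means Lipschitz.

\begin{theorem}\label{thm:trans}
Let $0<s\le1$.
\begin{enumerate}
\item[(a)] If $s>\theta$, then $C^s\subset\cH$ and $\|f(Z)\|\le C\|f\|_{C^s}$, with $C=C(\mu,c,s)$.
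\item[(b)] If $s<\theta$, then $C^s\not\subset\cH$, and no unital homomorphism $C^s\to M$ sends $\la$
to $Z$.
\item[(c)] If $d\mu\ge d^2z/(\pi c^2)$ on an open set $U$, then every $f\in\cH$ agrees Lebesgue almost
everywhere on $U$ with a holomorphic function.
\end{enumerate}
\end{theorem}

Thus for $\theta<1$ the operator $Z$ is generalized scalar in the sense of~\cite{CF}. In particular
$Z=Z_1+iZ_2$, where $Z_1,Z_2$ are bounded, commute and have real spectra. When $\mu$ is uniform on
the unit disc $\D$, the singularity of $O_2$ is $|z-w|^{-2-2\theta}$. The exponent $4$ found
in~\cite{NT} is therefore the exact point at which non-holomorphic functions disappear.

For the Ginibre ensemble itself the answer is explicit. For $f$ in the Hardy space $H^2$ of $\D$, set
\begin{equation}\label{eq:star}
\|f\|_*^2=\sup_{|z|<1}\left(|f(z)|^2+\left\|\frac{f(\cdot)-f(z)}{\cdot-z}\right\|_{H^2}^2\right).
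\end{equation}
The second term is the local Dirichlet integral~\cite{RS}.

\begin{theorem}\label{thm:gin}
\begin{enumerate}
\item[(a)] Let $Z$ be a circular operator of variance $1$. The elements of $M$ that commute with $Z$
are exactly the $L^2$-convergent series $f(Z)=\sum_{n\ge0}a_nZ^n$ with $\|f\|_*<\infty$, and
$\|f\|_*\le\|f(Z)\|\le2\|f\|_*$.
\item[(b)] Let $G_N$ be a complex Ginibre matrix with entries of variance $1/N$. For every integer
$d\ge0$ and every $\eps>0$ there is $\delta>0$ such that, with probability tending to $1$, every matrix
$Y$ with $\|Y\|\le1$ and $\|G_NY-YG_N\|_2\le\delta$ satisfies
\begin{equation}\label{eq:poly}
\min_{\deg p\le d}\|Y-p(G_N)\|_2^2\le\frac1{d+2}+\eps .
\end{equation}
\end{enumerate}
\end{theorem}

The closest earlier results concern invariant subspaces. Dykema and Haagerup~\cite{DH} proved that
DT-operators are strongly decomposable. Dykema and Krishnaswamy-Usha~\cite{DK} proved that the
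circular operator and several other classes of DT-operators are not spectral in the sense of Dunford.
We obtain this for every $\mu$ without atoms (Corollary~\ref{cor:spectral}). We also show that the
circular operator commutes with no non-trivial idempotent of $M$ at all (Corollary~\ref{cor:idem}).
The matrix form of that corollary is a counterpart, for oblique projections, of von Neumann's theorem
on matrices with no almost reducing subspaces~\cite{vN}. Norms of powers and resolvents of $R$-diagonal
operators were estimated in~\cite{KS,HKS}; in the circular case Theorem~\ref{thm:gin}(a) treats all
holomorphic functions at once.

Several of our tools are borrowed. Splitting off a coarse bimodule to locate a commutant goes back to
Popa~\cite{Popa}. Lemma~\ref{lem:wick} is a version of the Haagerup--Bo\.zejko inequality for multiple
Wigner integrals~\cite{BS}. Combining a covering of an approximate commutant with concentration of
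measure is a method used for Haar unitaries by Jekel and Kunnawalkam Elayavalli~\cite{JK}.

The plan of the paper is the following. Section~\ref{sec:model} recalls the limit operator and proves
three lemmas on intertwiners. Section~\ref{sec:main} relates $O_2$ to the commutant and proves
Theorem~\ref{thm:comm}(a). Section~\ref{sec:trans} proves Theorem~\ref{thm:trans}, and
Section~\ref{sec:almost} proves Theorem~\ref{thm:comm}(b). Theorem~\ref{thm:gin} is derived with the
other examples in Section~\ref{sec:ex}. Section~\ref{sec:sum} lists what remains open. Two estimates
needed in Section~\ref{sec:almost} are proved in the appendices.

\section{Gaussian triangular matrices}\label{sec:model}

\subsection{The large $N$ limit}

An \emph{ordering} is a measure-preserving bijection, up to null sets, $\la:[0,1]\to(\C,\mu)$. It plays
the role of the order of eigenvalues in the Schur form. Let
\[
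\cF=\bigoplus_{k\ge0}L^2([0,1]^{k+1}),
\]
and call the argument $(x_0,\dots,x_k)$ a \emph{path}. A function $d\in L^\infty[0,1]$ acts on $\cF$ as
multiplication by $d(x_0)$. Define $(\ell\xi)(x_0,\dots,x_k)=\xi(x_1,\dots,x_k)$, with value $0$ for
$k=0$. Split $\ell=\ell_<+\ell_>$ according to whether $x_0<x_1$ or $x_0>x_1$, and put
\begin{equation}
T=c(\ell_<+\ell_>^\dg),\qquad Z=\la+T .
\end{equation}
The operator $\ell+\ell^\dg$ is a semicircular element free from $L^\infty[0,1]$ \cite{Sh}, and $T/c$ is
its upper triangular part, as in~\cite{DH}. Together with $L^\infty[0,1]$ it generates a II$_1$ factor
$M$, and $\cF=L^2(M)$. The trace vector is the function $1$ in the summand $k=0$. Taking adjoints
reverses paths and conjugates values. Hence $d$ acts from the right as $d(x_k)$, and
\begin{equation}\label{eq:action}
\begin{aligned}
(T\xi)(x_0,\dots,x_k)&=c\,1_{x_0<x_1}\,\xi(x_1,\dots,x_k)+c\int_{t>x_0}\xi(t,x_0,\dots,x_k)\,dt,\\
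(\xi T)(x_0,\dots,x_k)&=c\,1_{x_{k-1}<x_k}\,\xi(x_0,\dots,x_{k-1})+c\int_{t<x_k}\xi(x_0,\dots,x_k,t)\,dt .
\end{aligned}
\end{equation}

We use the following results of~\cite{DH}. The $*$-distribution of $Z$ depends only on $(\mu,c)$, its
spectrum is $S$, and its Brown measure is $\mu$. As $\mu$ has no atoms, $Z$ has no eigenvalues.

For an interval $I$, let $p_I$ be its indicator and $Z_I=p_IZp_I$. Let $M_I$ be generated by
$L^\infty(I)$ and $p_ITp_I$. Then $L^2(M_I)$ is the space $\cF_I$ of functions of paths that stay in $I$.
Rescaling $I$ shows that $Z_I$ is of type $\mathrm{DT}(\mu_I,c\sqrt{|I|})$, where $\mu_I$ is the
normalized restriction of $\mu$ to $\la(I)$. Also $\|p_ITp_I\|\le2c\sqrt{|I|}$.

For the comparison with matrices we use a \emph{dyadic ordering}. Take a half-open square containing
$S$ and divide it repeatedly into four. To each square $Q$ of positive mass assign an interval of length
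$\mu(Q)$, so that the intervals are nested as the squares are. Since $\mu$ has no atoms, the lengths tend
to zero uniformly. Sending $x$ to the limit point of its squares defines an ordering. We call the
resulting partitions of $[0,1]$ \emph{dyadic}.

The diagonal of $D_N$ may be permuted freely. Indeed, two adjacent diagonal entries are exchanged by a
$2\times2$ unitary that depends only on their $2\times2$ block and keeps its off-diagonal entry. This
conjugation preserves the law of $T_N$. We match the diagonal optimally with the averages of $\la$ over
$N$ equal intervals. As a step function on $[0,1]$, it then converges to $\la$ in $L^2$. We also write
$p_I$ for the coordinate projection onto $\{i:i/N\in I\}$. Then, almost surely, $\|T_N\|$ is bounded
and $(X_N,(p_I))$ converges to $(Z,(p_I))$ in joint $*$-moments. This is the almost sure asymptotic
freeness of the GUE and diagonal matrices~\cite{AGZ}, applied to block approximations of $T_N$ as
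in~\cite{DH}.

\subsection{Invariant subspaces}

The theorem of Haagerup and Schultz~\cite{HS} gives, for each Borel set $A$, a largest $Z$-invariant
projection $P(A)\in M$ such that the Brown measure of the compression of $Z$ is carried by $A$. It has
trace $\mu(A)$. It is hyperinvariant, so it lies in the von Neumann algebra generated by $Z$.

Comparing traces gives $p_{[0,t]}=P(\la([0,t]))$. Hence $Z$ generates $M$, and likewise $Z_I$ generates
$M_I$. The triple $(M,Z,P)$ is therefore independent of the ordering, up to isomorphism. For
$A\subset A'$ we may choose an ordering that lists $A$ first and $A'\setminus A$ second. This shows that
$P(A)\le P(A')$, and that the compression of $Z$ to $P(A')-P(A)$ is a DT-operator with measure
proportional to $\mu|_{A'\setminus A}$.

\subsection{Intertwiners}

By a bimodule we mean a Hilbert space with commuting normal left and right actions.

\begin{lemma}\label{lem:syl}
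Let $Z_1,Z_2$ be DT-operators with mutually singular measures $\mu_1,\mu_2$ without atoms. If
$Z_1\eta=\eta Z_2$ in a bimodule over the algebras they generate, then $\eta=0$.
\end{lemma}

\begin{proof}
Choose disjoint compact sets $A_1,A_2$ with $\mu_i(A_i)$ close to $1$. Put
$q_1=1-P_{Z_1}(\C\setminus A_1)$ and $q_2=P_{Z_2}(A_2)$. Then $q_1\eta q_2$ intertwines $q_1Z_1q_1$ and
$q_2Z_2q_2$, whose spectra lie in $A_1$ and $A_2$. The difference of two commuting operators with
disjoint spectra is invertible, so $q_1\eta q_2=0$. As $\mu_i(A_i)\to1$, the projections $q_i$ tend
strongly to $1$.
\end{proof}

\begin{lemma}\label{lem:tri}
Let $Z\eta=\eta Z$ in an $M$-bimodule. Fix a finite partition of $[0,1]$ into intervals and put
$\eta_{IJ}=p_I\eta p_J$. Then $\eta_{IJ}=0$ for $I>J$, and $Z_I\eta_{II}=\eta_{II}Z_I$. If $I\le J$ and
$\eta_{LL}=0$ for all $I\le L\le J$, then $\eta_{IJ}=0$.
\end{lemma}

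\begin{proof}
For $p=p_{[0,t]}$ we have $(1-p)Zp=0$. So $(1-p)\eta p$ intertwines $Z_{(t,1]}$ and $Z_{[0,t]}$, and it
vanishes by Lemma~\ref{lem:syl}. For $I\le J$, the $(I,J)$ block of the equation now reads
\begin{equation}\label{eq:block}
Z_I\eta_{IJ}-\eta_{IJ}Z_J=\sum_{I\le L<J}\eta_{IL}Tp_J-\sum_{I<L\le J}p_IT\eta_{LJ}.
\end{equation}
For $I=J$ this is the second claim. The third follows from Lemma~\ref{lem:syl} by induction on the
number of intervals between $I$ and $J$.
\end{proof}

The \emph{coarse} bimodule is $L^2(M)\otimes L^2(M)$, with the left action on the first factor and the
right action on the second.

\begin{lemma}\label{lem:coarse}
In the coarse bimodule, $Z\eta=\eta Z$ implies $\eta=0$.
\end{lemma}

\begin{proof}
Let $e\in M\bar\otimes M^{\rm op}$ be the kernel projection of $Z\otimes1-1\otimes Z^{\rm op}$. For a
partition into $n$ equal intervals put $q=\sum_Ip_I\otimes p_I^{\rm op}$. Lemma~\ref{lem:tri} gives
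$e\wedge(1-q)=0$. So the trace of $e$ is at most the trace of $q$, which is $1/n$.
\end{proof}

\section{2-point function and the commutant}\label{sec:main}

\subsection{Preliminaries}\label{sec:prelim}

In this subsection the eigenvalues are drawn independently from $\mu$. The entries of a function of a
triangular matrix are sums over increasing sequences of indices~\cite{Hi}:
\[
f(X_N)_{ij}=\sum_{k\ge0}\ \sum_{i=i_0<\dots<i_k=j}f[\la_{i_0},\dots,\la_{i_k}]\,
(T_N)_{i_0i_1}\cdots(T_N)_{i_{k-1}i_k}.
\]
Different sequences give orthogonal Gaussian monomials. Hence, for every Borel function $f$,
\[
\E\|f(X_N)\|_2^2=\sum_{k\ge0}\frac{c^{2k}}{N^{k+1}}\binom N{k+1}\int|f[\la_0,\dots,\la_k]|^2d\mu^{k+1}
\ \nearrow\ \|f\|_\cH^2 .
\]
This identifies \eqref{eq:H} with the limit of \eqref{eq:form}.

Suppose that $\mu$ has a bounded density $\rho$. The product formula of~\cite{CM} for the average over
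$T_N$ is
\[
\E_T\,O_{12}=-\frac{c^2}{N|\la_1-\la_2|^2}\prod_{j\ge3}
\Big(1+\frac{c^2}{N(\la_1-\la_j)(\bar\la_2-\bar\la_j)}\Big).
\]
Averaging over $\la_3,\dots,\la_N$ and letting $N\to\infty$ gives
\begin{equation}\label{eq:O2}
O_2(z,w)=-\frac{c^2\rho(z)\rho(w)}{|z-w|^2}\,e^{c^2K(z,w)},\qquad
K(z,w)=\int\frac{d\mu(\la)}{(z-\la)(\bar w-\bar\la)} .
\end{equation}
For the uniform law on $\D$ and $z,w\in\D$ the integral is known~\cite{CM}:
\begin{equation}\label{eq:Kdisc}
K(z,w)=\log\frac{1-z\bar w}{|z-w|^2}.
\end{equation}
For any bounded density, and $z,w$ in a fixed bounded set,
\begin{equation}\label{eq:Kbound}
c^2\int\frac{d\mu(\la)}{|z-\la||w-\la|}\le\theta\log\frac{C}{|z-w|^2}.
\end{equation}
To see this, put $r=|z-w|$. The region $|\la-z|\le2r$ contributes $O(1)$ by scaling. Outside it the
integrand is at most $|\la-z|^{-2}+2r|\la-z|^{-3}$.

\subsection{Increasing paths}

We prove Theorem~\ref{thm:comm}(a). Let $\eta\in\cF$ satisfy $Z\eta=\eta Z$. The main point is that
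$\eta$ is supported on increasing paths.

Fix $t\in(0,1)$ and put $I=[0,t]$, $J=(t,1]$. By Lemma~\ref{lem:tri}, $\eta_{JI}=0$ and $\eta_{II}$
commutes with $Z_I$. Consider a path that starts and ends in $I$ but leaves $I$. It splits uniquely into
an initial segment in $I$, a middle part whose first and last points lie outside $I$, and a final segment
in $I$. By \eqref{eq:action}, $M_I$ acts from the left on the initial segment only, and from the right on
the final segment only. So $p_I\cF p_I\ominus\cF_I$ is a multiple of the coarse $M_I$-bimodule.
Lemma~\ref{lem:coarse}, applied to $Z_I$, gives $\eta_{II}\in\cF_I$. In the same way
$\eta_{JJ}\in\cF_J$.

The right side of \eqref{eq:block} is now $\eta_{II}Tp_J-p_IT\eta_{JJ}$. It is supported on paths that
cross $t$ exactly once. The left action of $M_I$ and the right action of $M_J$ preserve the number of
crossings. Hence the part of $\eta_{IJ}$ with more than one crossing intertwines $Z_I$ and $Z_J$, and it
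vanishes by Lemma~\ref{lem:syl}. We conclude that $\eta$ vanishes on almost every path that crosses $t$
downwards. Letting $t$ run through the rationals, we see that $\eta$ is supported on
$x_0<\dots<x_k$.

For such vectors both integrals in \eqref{eq:action} vanish. The equation $Z\eta=\eta Z$ becomes
\[
\big(\la(x_0)-\la(x_k)\big)\,\eta(x_0,\dots,x_k)=c\,\eta(x_0,\dots,x_{k-1})-c\,\eta(x_1,\dots,x_k),
\qquad k\ge1,
\]
on increasing paths. This is the recursion for divided differences. Define $f$ by
$\eta(x_0)=f(\la(x_0))$. Then $\eta=f(Z)$, where
\begin{equation}\label{eq:fZ}
f(Z)(x_0,\dots,x_k):=c^k\,f[\la(x_0),\dots,\la(x_k)]\,1_{x_0<\dots<x_k}.
\end{equation}
Divided differences are symmetric, so the norm of \eqref{eq:fZ} is $\|f\|_\cH$. Conversely,
\eqref{eq:fZ} solves the equation for every $f\in\cH$. The functions $1$ and $\la$ give $1$ and $Z$.

If $f(Z)$ is bounded, then $f\circ\la$ is its conditional expectation onto $L^\infty[0,1]$, so $f$ is
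bounded. If $g(Z)$ is bounded too, then $f(Z)g(Z)$ commutes with $Z$ and equals $h(Z)$ for some $h$. For
$d\in L^\infty[0,1]$, the vector $(df(Z))^\dg$ is supported on decreasing paths. Only $k=0$ contributes to
its inner product with $g(Z)$. Thus $\tau(df(Z)g(Z))=\int d\cdot(fg)\circ\la\,dx$, and $h=fg$. \qed

\subsection{Sum rule}

The completeness sum rule emphasized in~\cite{NT} takes here the form $\sum_i\omega_i=0$ for $k\ge1$.

\begin{lemma}\label{lem:sum}
Let $\theta<\infty$. For $f\in L^2(\mu)$,
\begin{equation}\label{eq:sob}
\|f\|_\cH^2\le2\int|f|^2d\mu+C\iint\frac{|f(z)-f(w)|^2}{|z-w|^{2+2\theta}}\,d\mu(z)\,d\mu(w).
\end{equation}
If $f$ is real and the right side is finite, then
\begin{equation}\label{eq:sum}
\|f(Z)\|_2^2=\int f^2d\mu-\frac12\iint\big(f(z)-f(w)\big)^2O_2(z,w)\,d^2z\,d^2w .
\end{equation}
\end{lemma}

\begin{proof}
For real $f$ and $k\ge1$, the sum rule gives
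\[
|f[\la_0,\dots,\la_k]|^2=-\frac12\sum_{i\ne j}\big(f(\la_i)-f(\la_j)\big)^2\omega_i\bar\omega_j .
\]
There are $(k+1)k$ terms. Integrating $-\omega_0\bar\omega_1$ over $\la_2,\dots,\la_k$ gives
$|\la_0-\la_1|^{-2}K(\la_0,\la_1)^{k-1}$. Summing over $k$ in \eqref{eq:H} yields \eqref{eq:sum}. The
same computation with absolute values, together with \eqref{eq:Kbound}, justifies the interchanges and
proves the bound for real $f$. For complex $f$, apply it to the real and imaginary parts.
\end{proof}

\section{Transition at the Ginibre density}\label{sec:trans}

\subsection{Below the Ginibre density}

\begin{lemma}\label{lem:wick}
Let $\varphi\in L^2([0,1]^{k+1})\subset\cF$ be supported on increasing paths. Suppose that, for every
$j$ and almost every $x_j$, the integral of $|\varphi|^2$ over the other variables is at most $b^2$. Then
$\varphi\in M$ and $\|\varphi\|\le(k+1)b$.
\end{lemma}

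\begin{proof}
For $0\le j\le k$ define
\[
(W_j\xi)(x_0,\dots,x_j,y)=\int\varphi(x_0,\dots,x_j,t_{j+1},\dots,t_k)\,
\xi(t_k,\dots,t_{j+1},x_j,y)\,dt ,
\]
where $y$ stands for the remaining points of the path. By the Cauchy--Schwarz inequality,
$\|W_j\|\le b$. Let $a$ belong to the $*$-algebra generated by $L^\infty[0,1]$ and $T$. We claim that
$\varphi a=\sum_jW_ja$. For $\varphi=d_0Td_1\cdots Td_k$ this follows by expanding the product, since
$\ell_>^\dg d\,\ell_<=0$. These vectors span a dense subspace of the functions of increasing paths with
$k+1$ points. Both sides are $L^2$-continuous in $\varphi$, because $a$ is a bounded operator and, as an
element of $\cF$, a bounded function with finitely many components. This proves the claim. Hence
$\|\varphi a\|_2\le(k+1)b\|a\|_2$ on a weakly dense $*$-subalgebra, which gives the lemma.
\end{proof}

We prove Theorem~\ref{thm:trans}(a). Let $\theta<s$ and $\|f\|_{C^s}\le1$. For $z\in S$ put
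$g_z(u)=f[z,u]$, so that $|g_z(u)|\le|u-z|^{s-1}$. Let $r=|u-z|\le|v-z|$. The identity
\[
g_z(u)-g_z(v)=\frac{f(u)-f(v)}{v-z}+\big(f(u)-f(z)\big)\frac{v-u}{(u-z)(v-z)}
\]
for $|u-v|\le r$, and the preceding bound for $|u-v|>r$, give
\[
|g_z(u)-g_z(v)|\le\frac2r\min(|u-v|,r)^s .
\]
In \eqref{eq:sob}, the integral over $v$ is then at most $Cr^{2s-2\theta-2}$. This is integrable in $u$
over $S$. So $\sup_z\|g_z\|_\cH\le C$, that is,
\begin{equation}\label{eq:local}
\sum_{k\ge0}\frac{c^{2k}}{k!}\int|f[z,\la_1,\dots,\la_k]|^2d\mu^k=|f(z)|^2+c^2\|g_z\|_\cH^2\le C .
\end{equation}
The inequality $\theta<s$ still holds when $c$ is replaced by a slightly larger $c'$. Hence the $k$-th
term of \eqref{eq:local} is at most $C(c/c')^{2k}$, uniformly in $z$. Lemma~\ref{lem:wick} applies to the
$k$-th component of \eqref{eq:fZ} with $b^2=C(c/c')^{2k}$. Therefore
$\|f(Z)\|\le C\sum_k(k+1)(c/c')^k<\infty$. \qed

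\subsection{Sharpness of the exponent}

We prove Theorem~\ref{thm:trans}(b). Suppose that $C^s\subset\cH$; we show that $\theta\le s$. By the
closed graph theorem, $\|f\|_\cH\le C\|f\|_{C^s}$.

Let $\xi\in\mathbb R^2$ be a random vector with finite variance whose characteristic function vanishes
outside the open unit disc. Put $f_r(\la)=e^{i\xi\cdot\la/r}$ for $0<r\le1$. Then
$\E\|f_r\|_{C^s}^2\le Cr^{-2s}$. Call $\la_i$ isolated if its distance from all other $\la_j$ is at least
$r$. In that case $f_r(\la_i)$ is orthogonal, as a random variable, to all other $f_r(\la_j)$. So
\[
\E|f_r[\la_0,\dots,\la_k]|^2\ge\sum_{\la_i\ \rm isolated}|\omega_i|^2 .
\]
Inserting this in \eqref{eq:H} gives
\begin{equation}
\int e^{J_z(r)}d\mu(z)\le\E\|f_r\|_\cH^2\le Cr^{-2s},\qquad
J_z(r)=c^2\int_{|\la-z|\ge r}\frac{d\mu(\la)}{|\la-z|^2}.
\end{equation}
Fix $s'>s$, multiply by $r^{2s'}$ and sum over $r=2^{-n}$. Since $J_z$ is monotone, we get
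$J_z(r)\le2s'\log(1/r)+C_z$ for all $r\le1$ and $\mu$-almost every $z$.

Let $h_z(r)=c^2r^{-2}\mu(\{|\la-z|<r\})$. For $0<\alpha<1$, two applications of Fubini's theorem give
\[
\alpha(2-\alpha)\int_0^1h_z(r)r^{\alpha-1}dr\le\alpha c^2\int_{|\la-z|<1}|\la-z|^{\alpha-2}d\mu(\la)
\le\alpha^2\int_0^1J_z(r)r^{\alpha-1}dr\le2s'+\alpha C_z .
\]
Letting $\alpha\to0$, we find $\liminf_{r\to0}h_z(r)\le s'$. By the differentiation theorem for
measures, $h_z(r)$ tends to $\infty$ almost everywhere for the singular part of $\mu$, and to
$\pi c^2\rho(z)$ almost everywhere for the absolutely continuous part. Hence $\theta\le s'$, and so
$\theta\le s$.

Now let $\Phi:C^s\to M$ be a unital homomorphism with $\Phi(\la)=Z$. By Theorem~\ref{thm:comm}(a),
$\Phi(f)=(\Psi f)(Z)$, where $\Psi:C^s\to L^\infty(\mu)$ is a unital homomorphism fixing $\la$. For a
character $\chi$ of $L^\infty(\mu)$, the character $\chi\circ\Psi$ of $C^s$ is evaluation at a point,
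necessarily $\chi(\la)$. So $\chi(\Psi f)=f(\chi(\la))=\chi(f)$ for all $\chi$. Thus $\Psi f=f$ and
$C^s\subset\cH$, which forces $\theta\le s$. \qed

\begin{corollary}\label{cor:spectral}
No DT-operator whose measure has no atoms is spectral in the sense of Dunford.
\end{corollary}

\begin{proof}
The spectral measure would commute with everything that commutes with $Z$, so it would lie in $M$. By
Theorem~\ref{thm:comm}(a), the commutant of $Z$ in $M$ embeds in $L^\infty(\mu)$. So the quasinilpotent
part of $Z$ would vanish. Integration against the spectral measure would then contradict
Theorem~\ref{thm:trans}(b) for $s<\min(\theta,1)$.
\end{proof}

\subsection{At and above the Ginibre density}

We prove Theorem~\ref{thm:trans}(c). Let $\nu$ be the uniform law on $\D$, let $K$ be its kernel, and put
\[
t_n(g)=\frac1{n!}\int|g[\la_1,\dots,\la_n]|^2d\nu^n .
\]
We first show that \emph{if $g\in C_c^\infty(\C)$ and $t_n(g)\to0$, then $g$ is holomorphic in $\D$.}

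For $\psi\in C_c(\C)$ define
\[
(A_n\psi)(\la_1,\dots,\la_n)=\frac1{\sqrt{n!}}\int\frac{\psi(z)\,d^2z}{(z-\la_1)\cdots(z-\la_n)} .
\]
The Cauchy--Pompeiu formula gives $\pi^2t_n(g)=\|A_n\bar\partial g\|^2_{L^2(\nu^n)}$. By
\eqref{eq:Kbound} with $c=\theta=1$, Fubini's theorem applies, and
\begin{equation}\label{eq:An}
\langle A_n\psi,A_n\chi\rangle=\iint\psi(z)\overline{\chi(w)}\,\frac{K(z,w)^n}{n!}\,d^2z\,d^2w .
\end{equation}
Let $\chi$ have compact support in $\D$. In the region $|z-w|\ge n^{-2}$ we have $|K|\le C\log n$, so
its contribution tends to zero. In the remaining region put $a=1-|w|^2$ and $u=\log(a/|z-w|^2)$. By
\eqref{eq:Kdisc}, $K=u+O(n^{-2})$ and $K^n=u^n(1+O(1/n))$. Moreover
\[
\int_{|z-w|<n^{-2}}\frac{u^n}{n!}\,d^2z=\pi a\int_{\log(an^4)}^\infty\frac{u^ne^{-u}}{n!}\,du
\longrightarrow\pi a ,
\]
uniformly for $w$ in the support of $\chi$. Therefore
\begin{equation}\label{eq:critical}
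\langle A_n\psi,A_n\chi\rangle\longrightarrow\pi\int_\D(1-|w|^2)\,\psi(w)\overline{\chi(w)}\,d^2w .
\end{equation}
The weight is proportional to the one-point eigenvector function $O_1(w)=(1-|w|^2)/\pi$ of the Ginibre
ensemble. The choice $\psi=\chi$ shows that $\|A_n\chi\|$ is bounded. The choice $\psi=\bar\partial g$
then makes the left side tend to zero. Since $\chi$ is arbitrary, $\bar\partial g=0$ in $\D$.

Now let $f\in\cH$ and $c^2d\mu\ge d^2z/\pi$ on $U$. The numbers
\[
b_n=\frac{c^{2n}}{n!}\int|f[\la_1,\dots,\la_n]|^2d\mu^n
\]
have sum $c^2\|f\|^2_\cH$, so they tend to zero. Take a closed disc in $U$ with center $z_0$ and radius
$r$. For small $v\in\C$ put $g_v(\la)=f(z_0+v+r\la)$. A change of variables gives
$t_n(g_v)\le r^{-2}b_n$. By Minkowski's inequality the same bound holds for the average of $g_v$ against
a smooth probability density supported near $v=0$. This average is smooth near $\overline\D$ and can be
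cut off outside, so it is holomorphic in $\D$. Thus, on the disc, $f$ is an $L^1$ limit of holomorphic
functions. \qed

\section{Almost commuting matrices}\label{sec:almost}

We prove Theorem~\ref{thm:comm}(b). We have to exclude functions of $X_N$ that oscillate on scales
shrinking with $N$. We show that such a matrix would be an incoherent sum of approximate eigenvectors, and
that eigenvectors overlap too much for such a sum to be bounded.

We use a dyadic ordering. For a dyadic partition write $X_N=X'_N+B_N$, where $X_N'=\sum_Ip_IX_Np_I$.
The two parts are independent. Let $\cC_\delta$ be the set of block diagonal matrices $Y=\sum_IY_I$ with
$\|Y\|\le1$ and $\|X_N'Y-YX_N'\|_2\le\delta$. For $I\ne J$, and monomials $a,b$ in $X_N,X_N^\dg$, put
\[
\Gamma(Y,B_N)=\tr\big(Y_I^\dg aY_Jb\big).
\]
Let $\overline\Gamma(Y)$ be its average over $B_N$, with $X_N'$ and $Y$ held fixed.

\begin{lemma}\label{lem:conc}
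For each choice of these data and each $\eps>0$ there is $\delta>0$ such that, almost surely, for all
large $N$,
\[
\sup_{Y\in\cC_\delta}|\Gamma(Y,B_N)-\overline\Gamma(Y)|\le\eps .
\]
\end{lemma}

The second lemma measures the overlap of an approximate eigenvector at $z$ with those at $w$. Let
$\Delta$ be a closed disc containing all points within distance $1$ of $S$. For $\eps>0$ put
\[
F_w=\eps^2\big((Z-w)^\dg(Z-w)+\eps^2\big)^{-1},\qquad m(w)=\eps^2+c^2\tau(F_w).
\]

\begin{lemma}\label{lem:state}
Fix $\eps>0$. Uniformly in $z\in S$ and $w\in\Delta$,
\[
\Big\|P(A)F_wP(A)-\frac{m(w)}{m(w)+|z-w|^2}\,P(A)\Big\|\longrightarrow0
\qquad\text{as}\quad\mu(A)+\sup_{\la\in A}|\la-z|\to0 .
\]
\end{lemma}

The proofs are in Appendices~\ref{app:conc} and~\ref{app:state}. Fix a realization for which $X_N$ is
bounded and converges as in Section~\ref{sec:model}, and for which Lemma~\ref{lem:conc} holds for all the
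countably many data and all rational $\eps$.

Let $\cN$ be the tracial ultraproduct of the matrix algebras along any free ultrafilter. The sequence
$(X_N)$ identifies $M$ with a subalgebra of $\cN$. It suffices to show that \emph{every $y\in\cN$ that
commutes with $Z$ lies in $M$.} Indeed, we may take an ultrafilter containing the given subsequence, apply
Theorem~\ref{thm:comm}(a) to $y=(Y_N)$, and extract a diagonal subsequence.

The conditional expectation of $y$ onto $M$ also commutes with $Z$. After subtracting it and rescaling, we
may assume that $y\perp M$ and $\|y\|\le1$. We must show that $y=0$.

\subsection{Decomposition into approximate eigenvectors}

Fix a dyadic partition and put $y_I=p_Iyp_I$. These elements are orthogonal to $M$, and $y_I$ commutes
with $Z_I$ by Lemma~\ref{lem:tri}. So $\sum_Iy_I$ is represented by matrices that, for each $\delta>0$,
belong to $\cC_\delta$ along the ultrafilter.

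We can write $B_N=\sum_{I<J}p_IGp_J$, where $G$ has independent complex Gaussian entries of variance
$c^2/N$. By Wick's theorem, $\overline\Gamma(Y)$ is then a finite sum, with bounded coefficients, of
products of normalized traces. These are traces of words in $X_N'$, $X_N'^\dg$, the block projections,
and one copy each of $Y_I^\dg$ and $Y_J$. All these matrices are block diagonal, so a trace containing both
$Y_I^\dg$ and $Y_J$ vanishes. A trace containing $Y_I^\dg$ but not $Y_J$ tends to zero along the
ultrafilter, since $y_I\perp M$. Lemma~\ref{lem:conc} and the density of polynomials therefore give
\begin{equation}\label{eq:orth}
\tau(y_I^\dg ay_Jb)=0\qquad(I\ne J,\ a,b\in M).
\end{equation}

Let $\Pi_I$ be the orthogonal projection of $L^2(\cN)$ onto the closed span of $My_IM$. It commutes with
both actions of $M$, and $\Pi_I\Pi_J=0$ for $I\ne J$ by \eqref{eq:orth}. The vector $\eta_I=\Pi_Iy$
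commutes with $Z$. Its diagonal blocks are $p_J\eta_Ip_J=\Pi_Iy_J=\delta_{IJ}y_I$. So $y-\sum_I\eta_I$ has
zero diagonal blocks, and it vanishes by Lemma~\ref{lem:tri}. Consequently
\begin{equation}\label{eq:incoh}
\tau(y^\dg ay)=\sum_I\langle a\eta_I,\eta_I\rangle\qquad(a\in M).
\end{equation}

We claim that
\begin{equation}\label{eq:supp}
\eta_I=P(\la(I))\,\eta_I .
\end{equation}
Put $p=\sum_{J\le I}p_J$ and $p'=\sum_{J\ge I}p_J$. Lemma~\ref{lem:tri} gives $\eta_I=p\eta_Ip'$. The
projection $q=p-P(\la(I))$ satisfies $qZp=qZq$. Hence $q\eta_I$ intertwines $qZq$ and $p'Zp'$. The
measures of these DT-operators are carried by the disjoint sets $\bigcup_{J<I}\la(J)$ and
$\bigcup_{J\ge I}\la(J)$. Lemma~\ref{lem:syl} gives $q\eta_I=0$, which is \eqref{eq:supp}.

\subsection{The logarithmic divergence}

Consider the positive operator
\[
F=\int_\Delta\frac{F_w}{m(w)}\,d^2w\in M,\qquad\tau(F)\le\frac{|\Delta|}{c^2}.
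\]
Let $m_\eps=\sup_\Delta m$. For $z\in S$,
\[
\int_\Delta\frac{d^2w}{m(w)+|z-w|^2}\ge\pi\log\Big(1+\frac1{m_\eps}\Big).
\]
Up to null sets, $\la(I)$ is a square. Its diameter and mass tend to zero, uniformly in $I$, as the
dyadic partition is refined. We apply Lemma~\ref{lem:state} to these squares, together with
\eqref{eq:supp} and with \eqref{eq:incoh} for $a=F$ and $a=1$. In the limit of fine partitions we obtain
\begin{equation}
\pi\log\Big(1+\frac1{m_\eps}\Big)\,\|y\|_2^2\le\tau(y^\dg Fy)\le\tau(F)\le\frac{|\Delta|}{c^2}.
\end{equation}
Since $Z$ has no eigenvalues, the continuous functions $m(w)$ decrease to $0$ as $\eps\downarrow0$. By
Dini's theorem $m_\eps\to0$. Hence $y=0$. \qed

\section{Examples}\label{sec:ex}

\subsection{Ginibre ensemble}

The Schur form of $G_N$ is \eqref{eq:model} with $c=1$ and with $D_N$ independent of $T_N$. Almost surely
$\|D_N\|$ is bounded and the spectral measure tends to the uniform law on $\D$. The limit $Z$ is the
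circular operator~\cite{DH}. It can also be realized as $Z=V+W^\dg$, where $V,W$ are the two creation
isometries on the full Fock space over $\C^2$, with vacuum $\Omega$. Since $W^\dg V=0$,
\begin{equation}\label{eq:power}
Z^n=\sum_{j+k=n}V^jW^{\dg k}.
\end{equation}
In particular, the powers $Z^n$ are orthonormal in $L^2(M)$.

\begin{proof}[Proof of Theorem~\ref{thm:gin}]
(a) By Theorem~\ref{thm:trans}(c), each $f\in\cH$ is a power series $\sum a_n\la^n$ in $\D$. Rotations
act unitarily and continuously on $\cH$, and the terms $a_n\la^n$ are the Fourier components of $f$.
Hence $\cH=H^2$ isometrically, and $f(Z)=\sum a_nZ^n$.

Put $f_j(z)=\sum_ka_{j+k}z^k$. Then $\|f\|_*^2=\sup_{|z|<1}\sum_{j\ge0}|f_j(z)|^2$. First let $f$ be a
polynomial. Let $\xi$ be the unit vector proportional to $\sum_kz^kW^k\Omega$. Then $W^\dg\xi=z\xi$, and
the vectors $V^j\xi$ are orthonormal. By \eqref{eq:power}, $f(Z)\xi=\sum_jf_j(z)V^j\xi$, so
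$\|f(Z)\|\ge\|f\|_*$.

For the upper bound put $Q=WW^\dg$ and write
\[
f(Z)=\sum_jV^jQ\,f_j(W^\dg)+\sum_kf_k(V)(1-Q)W^{\dg k}.
\]
The operators $V^jQ$ have orthogonal ranges. So the norm of the first sum is at most that of the column
$(f_j(W^\dg))_j$, which is at most $\|f\|_*$ by the matrix form of von Neumann's inequality. The operators
$W^k(1-Q)$ also have orthogonal ranges, and the adjoint of the second sum is bounded in the same way.

For general $f\in H^2$ use Fej\'er means. They are averages of rotations, so they increase neither
$\|f\|_*$ nor $\|f(Z)\|$. They converge in $H^2$, where both quantities are lower semicontinuous.

(b) Averaging $\sum_j|f_j(z)|^2$ over circles of radius tending to $1$ gives
\begin{equation}\label{eq:dir}
\sum_{n\ge0}(n+1)|a_n|^2\le\|f\|_*^2\le\|f(Z)\|^2 .
\end{equation}
Take the $G_N$ independent, and fix a realization for which Theorem~\ref{thm:comm}(b) holds. Suppose that
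for every $\delta$ the conclusion fails for infinitely many $N$. Then, along a subsequence, there are
contractions $Y_N$ that violate \eqref{eq:poly} and whose commutators with $G_N$ tend to zero. Along a
further subsequence $(G_N,Y_N)\to(Z,f(Z))$ with $\|f(Z)\|\le1$. For the Taylor polynomial $p$ of $f$ of
degree $d$, \eqref{eq:dir} gives
\[
\|Y_N-p(G_N)\|_2^2\longrightarrow\sum_{n>d}|a_n|^2\le\frac1{d+2},
\]
a contradiction. So almost surely some $\delta=1/k$ works for all large $N$. For fixed $k$ this is a tail
event. By the zero-one law, one of these events has probability $1$.
\end{proof}

The bound $1/(d+2)$ is optimal up to a factor $4$. Take $Y=G_N^{d+1}/\|G_N^{d+1}\|$. By strong
convergence~\cite{HT}, the left side of \eqref{eq:poly} tends to $\|Z^{d+1}\|^{-2}$, which is at least
$1/(4(d+2))$ by part (a).

\subsection{Elliptic and induced Ginibre ensembles}

Suppose the probability density of $X$ is $e^{-N\Tr XX^\dg/c^2}$ times a function of the eigenvalues. Then
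the Schur form is \eqref{eq:model}, with $T_N$ independent of $D_N$. Two further examples of~\cite{NT}
are of this kind.
\begin{itemize}
\item \emph{Elliptic ensemble} with parameter $\gamma\in(-1,1)$. Here $c^2=1-\gamma^2$, and $\mu$ is
uniform on the ellipse with semi-axes $1\pm\gamma$.
\item \emph{Induced Ginibre ensemble} with parameter $\alpha>0$. Here $c=1$, and $\mu$ is uniform on the
annulus $\alpha<|z|^2<1+\alpha$.
\end{itemize}
In both cases $\pi c^2\rho=1$ on the spectrum. The next statement applies to them and to the Ginibre
ensemble.

\begin{corollary}\label{cor:idem}
Suppose $\mu$ has a density that vanishes outside a connected open set $U$ and is at least $1/(\pi c^2)$
on $U$. Then the only idempotents of $M$ that commute with $Z$ are $0$ and $1$. Almost surely, every
norm-bounded sequence of idempotent matrices $P_N$ with $\|X_NP_N-P_NX_N\|_2\to0$ satisfies
$\min(\tr P_N,1-\tr P_N)\to0$.
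\end{corollary}

\begin{proof}
Such an idempotent of $M$ is $f(Z)$, where $f^2=f$ and $f$ is holomorphic on $U$. So $f$ is constant. The
second statement follows from Theorem~\ref{thm:comm}(b).
\end{proof}

In particular, fix $\eps>0$ and consider all sets $A$ of eigenvalues of $G_N$ with
$\eps N\le|A|\le(1-\eps)N$. The smallest of the norms $\|\sum_{\la_i\in A}|R_i\rangle\langle L_i|\,\|$
tends to infinity almost surely.

\subsection{Random invariant subspaces}

The subcritical phase is already present inside a Ginibre matrix. Fix $0<\theta<1$ and choose
$n=\lfloor\theta N\rfloor$ eigenvalues of $G_N$ uniformly at random. Restrict $G_N$ to the span of their
eigenvectors. Placing these eigenvalues first in the Schur form, we get an $n\times n$ triangular matrix
with Gaussian entries of variance $1/N=(\theta+o(1))/n$. Its limit has $\mu$ uniform on $\D$ and
$c^2=\theta$. By \eqref{eq:O2} and \eqref{eq:Kdisc}, the kernel in \eqref{eq:sum} is
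\begin{equation}
O_2(z,w)=-\frac\theta{\pi^2}\,\frac{(1-z\bar w)^\theta}{|z-w|^{2+2\theta}} .
\end{equation}
Discarding any fixed positive fraction of the eigenvectors at random thus makes every Lipschitz function
of the limit operator bounded. With all eigenvectors kept, only holomorphic functions can be.

\section{Summary}\label{sec:sum}

For Gaussian triangular ensembles, the two-point eigenvector correlation function has an exact meaning in
the limiting von Neumann algebra: it is the inner product on the commutant. In this class its singularity
depends on the ratio $\theta$ of the spectral density to the Ginibre density. The power $|z-w|^{-4}$ marks
the transition from a H\"older functional calculus to holomorphic rigidity. On both sides of the
transition, non-orthogonality prevents a bounded sequence of almost commuting matrices from having any
limit other than a function of $Z$.

Several questions remain open. We have not decided the borderline exponent $s=\theta$ in general. Our
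proof of Theorem~\ref{thm:gin}(b) gives no explicit $\delta$, and it does not cover matrices with
non-Gaussian independent entries. We do not address the microscopic conjecture of~\cite{NT}.

The formula of~\cite{NT} for biunitarily invariant ensembles has the critical singularity throughout the
bulk. We therefore expect that the commutant of every non-normal $R$-diagonal operator with trivial kernel,
in the algebra it generates, consists of holomorphic functions on its ring. Our proofs rely on the Gaussian
Schur form and do not establish this.

\begin{appendices}

\section{Uniform concentration}\label{app:conc}

We prove Lemma~\ref{lem:conc}. Choose $R$ so that $\|X_N'\|\le R$ and $\|B_N\|\le R$ outside events of
probability $O(e^{-N})$. All moments of $\|B_N\|$ are bounded in $N$. Both facts follow from the standard
net bound for Gaussian matrices. We condition on $X_N'$ and assume $\|X_N'\|\le R$.

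Let $\tilde B$ be the point nearest to $B_N$, in $\|\cdot\|_2$, in the convex set of strictly block upper
triangular matrices of norm at most $R$. Put $\tilde\Gamma(Y,B_N)=\Gamma(Y,\tilde B)$. On contractions $Y$
this function is $L$-Lipschitz in each argument for $\|\cdot\|_2$, with $L\ge1$ independent of $N$. Almost
surely $\tilde\Gamma=\Gamma$ for large $N$. Their averages differ by $o(1)$, uniformly in $Y$. As a
function of the underlying standard Gaussian variables, $\tilde\Gamma$ has Lipschitz constant $O(1/N)$.
Gaussian concentration~\cite{AGZ} gives, for each fixed contraction $Y$,
\begin{equation}\label{eq:gauss}
\mathbb P\big(|\tilde\Gamma-\E\tilde\Gamma|>\eps/3\big)\le4e^{-\kappa N^2},
\end{equation}
where $\kappa>0$ does not depend on $N$ or $Y$.

Assume $\eps<1$ and put $\beta=\eps/(24L)$. Choose $\gamma>0$ with $2\gamma\log(3/\beta)<\kappa/2$.
Consider the map $Y\mapsto X_N'Y-YX_N'$ on block diagonal matrices. Its $*$-moments on the block $I$ are
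sums of products of two traces. So its singular value distribution there converges to that of
$Z_I\otimes1-1\otimes Z_I^{\rm op}$, which has no atom at $0$ by Lemma~\ref{lem:coarse}. Hence there is a
deterministic $\sigma>0$ such that, almost surely for large $N$, the right singular vectors with singular
value below $\sigma$ span a space $E_N$ of complex dimension at most $\gamma N^2$. This event depends only
on $X_N'$.

Take $\delta=\sigma\beta$. Each $Y\in\cC_\delta$ is within $\beta$ of the $\|\cdot\|_2$-unit ball of
$E_N$. That ball has a $\beta$-net with at most $(3/\beta)^{2\gamma N^2}\le e^{\kappa N^2/2}$ points. So
$\cC_\delta$ contains a $4\beta$-net of at most this size, depending only on $X_N'$.

By \eqref{eq:gauss}, the deviation is at most $\eps/3$ on the whole net, except with conditional
probability $4e^{-\kappa N^2/2}$. Passing from the net to $\cC_\delta$ adds at most $8L\beta=\eps/3$. The
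Borel--Cantelli lemma completes the proof. \qed

\section{Overlap of approximate eigenvectors}\label{app:state}

We prove Lemma~\ref{lem:state}. Choose an ordering that lists $A$ first. Put $t=\mu(A)$ and $J=(t,1]$.
Then $P=P(A)=p_{[0,t]}$, and
\[
Z=\begin{pmatrix}Z_{[0,t]}&B\\0&Z_J\end{pmatrix},\qquad
\|Z_{[0,t]}-zP\|\le\sup_{\la\in A}|\la-z|+2c\sqrt t .
\]
Since $\eps$ is fixed, replacing $Z_{[0,t]}$ by $zP$ changes $F_w$ by $o(1)$ in norm. Put
$H=(Z_J-w)^\dg(Z_J-w)+\eps^2\in M_J$. The Schur complement formula, together with\[
1-B(B^\dg B+H)^{-1}B^\dg=(1+BH^{-1}B^\dg)^{-1},
\]
gives, in $PMP$,
\begin{equation}\label{eq:schur}
PF_wP=\eps^2\Big(\eps^2+|z-w|^2\big(1+BH^{-1}B^\dg\big)^{-1}\Big)^{-1}+o(1).
\end{equation}

Write $B=c(\ell_1+\ell_2^\dg)$, with $\ell_1=P\ell p_J$ and $\ell_2=p_J\ell P$. Then
$\|\ell_1\|\le\sqrt t$ and $\|\ell_2\|\le1$. The operator $\ell_2$ places the trace vector of $\cF_J$ in
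front of a path starting in $[0,t]$. An element $h\in M_J$ acts on this initial segment only, so
$\ell_2^\dg h\ell_2=\tau(h)P$. Hence
\[
\|BH^{-1}B^\dg-c^2\tau(H^{-1})P\|\le3c^2\eps^{-2}\sqrt t .
\]
Finally, $\|Z-Z_J\|_2=\|PZ\|_2\le\sqrt t\,\|Z\|$, which gives $\eps^2\tau(H^{-1})=\tau(F_w)+o(1)$. Thus
$1+BH^{-1}B^\dg=m(w)/\eps^2+o(1)$ in $PMP$. All errors are uniform in $z$ and $w$. Substitution in
\eqref{eq:schur} proves the lemma. \qed

\end{appendices}

\end{document}
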